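# On the Completeness of Lifted Temporal Inference up to Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted dynamic junction tree algorithm is complete for the class $TFO^2$, in which no binary relation depends on its own past. This condition concerns only the parfactor graph. We ask for which *potentials* a self-dependent relation can be rewritten into that class, and whether the other potentials admit some different lifted solution. We answer both questions for all relations between two domains that rule out no history of the unary variables, which includes all positive potentials. Either the relation can be replaced exactly by finite memory in each object and time-dependent potentials, and inference is polynomial in the domain sizes and the horizon. Or no such replacement exists, and filtering is #P-hard once a suitable fixed model with only unary and propositional variables is attached. It is decidable which case holds.

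## 1 Introduction

Completeness results for lifted inference describe models by their shape. For temporal models, Gehrke [7] shows that the lifted dynamic junction tree algorithm (LDJT) is not complete for the two-variable fragment $FO^2$, but is complete for a subclass $TFO^2$. The excluded pattern is a binary relation that occurs on both sides of a time step. Gehrke also remarks that some models with this pattern still have a lifted solution. This leaves open what distinguishes a harmless self-dependent relation from a harmful one. In this paper, we determine the boundary in terms of the potentials.

Poole introduces lifted variable elimination [13], and Milch et al. add counting [9]. Van den Broeck [18] and Taghipour et al. [15] prove completeness for static $FO^2$ models, and Beame et al. prove hardness for three variables [2]. Tóth et al. show that one linear order preserves liftability and two do not [16]. Van den Broeck and Darwiche replace binary *evidence* of low Boolean rank by unary evidence [19], whereas we replace a hidden binary process. Obermeyer et al. characterise tractable plated factor graphs by their structure [12]. None of these results classifies the potentials of a temporal model. The closest mathematical precedents are the decision procedures for monadic decomposability of regular relations [1, 5] and for unambiguity of weighted automata [3, 6], which we discuss in Section 5.3.

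We define a condition on potentials, called separability, and contribute

1. an exact rewriting of every separable relation into $TFO^2$ with time-dependent potentials,
2. a single kind of obstruction that occurs in every other relation,
3. a decision procedure for separability, and
4. a proof that every obstruction yields #P-hardness and rules out all rewritings.

Thus, unless $FP=\#P$, no further operator can lift one of the remaining relations regardless of the model around it. Hardness needs evidence on only one propositional variable, so all objects remain exchangeable.

Section 2 fixes notation. Section 3 gives examples and states the main theorem. Section 4 proves the rewriting and finds the obstructions, and Section 5 proves hardness.

## 2 Preliminaries

### 2.1 Parameterised Dynamic Models

A parameterised random variable (PRV) is *propositional*, *unary* or *binary* if it has zero, one or two logical variables. A parfactor is a table of non-negative rational potentials over PRVs with finite ranges. A parameterised dynamic model consists of parfactors for slice $0$ and parfactors for two consecutive slices, unrolled up to a horizon $T$. The weight of an assignment is the product of all ground potentials.

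We use two disjoint domains, of sizes $n_X$ and $n_Y$, whose elements are $X$-objects and $Y$-objects. Each parfactor has at most two logical variables, possibly constrained to be unequal.

A *unary model* has no binary PRVs. Unary models lie in $TFO^2$. Conversely, binary PRVs of different slices share no parfactor in a $TFO^2$ model, so they can be summed out slice by slice. A model is *clocked* if its potentials may depend on $t$ and $T$, while its PRVs and ranges stay fixed.

In the *inference problem*, the model is fixed. The input consists of $n_X,n_Y,T$ in unary, evidence of positive weight on propositional PRVs, and a ground query term. The output is the exact posterior. A query about slice $T$ is a *filtering* query. The next lemma is the usual counting argument [7, 9, 15].

**Lemma 1.** *In a clocked unary model, inference is polynomial in $n_X+n_Y+T$ and the size of the potentials. For every $t$, the total weight, viewed as a matrix indexed by the evidence up to $t$ and the evidence after $t$, has rank polynomial in $n_X+n_Y$.*

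*Proof.* The type of an object is the tuple of its current values. The forward message stores a total weight for each value of the propositional PRVs and each pair of histograms of types. It has polynomially many entries.

The weight of a step depends only on the propositional values and on the joint histograms of old and new types. The number of ways to realise a joint histogram is a product of multinomial coefficients. Hence, each step is a linear map computable in polynomial time, and all numbers have polynomial length. Queried objects are kept outside the histograms. ∎

### 2.2 Links and Contexts

We merge all binary PRVs between the two domains into one PRV $M_t(X,Y)$ with $d$ values. We collect the values that its parfactors read into two *ports* $U_t(X)\in\Sigma$ and $V_t(Y)\in\Gamma$. Propositional values and values of the previous slice can be copied into the ports. Let $\Delta=\Sigma\times\Gamma$. We identify a word over $\Delta$ with a pair $(u,v)$ of words of equal length.

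**Definition 1.** A *link* consists of a non-negative row vector $\alpha$, non-negative $d\times d$ matrices $A(\delta)$ for $\delta\in\Delta$, and a positive column vector $\beta$, all rational. They are the potentials on $M_0$, on $(M_{t-1},M_t)$ given port values $\delta$, and on $M_T$. We extend $A$ multiplicatively and put
$$K(w)=\alpha A(w)\beta .$$
The link is *soft* if $K(w)>0$ for all $w\in\Delta^*$. A *context* is a unary model that contains the ports.

A diagonal rescaling turns $\beta$ into the all-ones vector, so a link in a context is an ordinary $FO^2$ model. Summing out $M$ leaves one factor $K(u,v)$ for each $X$-object with port history $u$ and each $Y$-object with port history $v$. Soft links may have zero potentials, so they include relations that never forget. *All links in this paper are soft.*

**Definition 2.** A *rewriting* of a link is a clocked unary model containing the ports, such that summing out its other PRVs gives the product of all factors $K(u,v)$. This has to hold for all domain sizes, horizons and port histories.

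A rewriting can replace the link in any context without changing the distribution of the context's variables.

### 2.3 Exponential Polynomials

Call a finite set of rational matrices *tame* if each has the same rank as its square, and their non-zero eigenvalues together generate a torsion-free group. The eigenvalues of four matrices of size at most $d$ lie in a number field of degree at most $(d!)^4$, which contains boundedly many roots of unity. Thus, we can compute an integer $\omega=\omega(d)$ such that the $\omega$-th powers of any four such matrices form a tame set.

For $J$ in a tame set and $j\ge1$, the entries of $J^j$ are *exponential polynomials* $\sum_\lambda q_\lambda(j)\lambda^j$ over a number field $F$. We use these formulas to define $J^j$ for all $j\in\mathbb Z$. The values remain rational.

If $\lambda_1,\dots,\lambda_e$ is a basis of the eigenvalue group, the *coordinates* $j,\lambda_1^j,\dots,\lambda_e^j$ are algebraically independent. Exponential polynomials are therefore Laurent polynomials in these coordinates, with non-negative exponents of $j$. Their *degree* is the largest absolute value of an exponent. For fixed tame sets, we obtain three standard facts.

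- **(E1)** Exponential polynomials in $k$ variables form an integral domain. One that vanishes on arbitrarily large boxes of a lattice $(M\mathbb Z)^k$ is zero.
- **(E2)** Those of degree at most $m$ in one variable satisfy a common linear recurrence of order $m^{O(1)}$ with non-zero constant term. Hence, every linear functional on them is a combination of evaluations at $1,\dots,m^{O(1)}$, which linear algebra finds in polynomial time.
- **(E3)** Given polynomially many non-zero exponential polynomials of polynomial degree, each in a bounded number of variables, we can find polynomially bounded integers at which none vanishes. To do so, fix one variable at a time using (E2). We call such values *generic*.

## 3 Potentials and Lifted Solutions

We start with two links that have the same parfactor graph and the same matrices.

**Example 1.** Let $M$ and both ports be Boolean, and let $\alpha=\beta^{\mathsf T}=(2,1)$. Each step uses $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ or the noisy flip $\left(\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right)$. With $f$ flips,
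$$K=\tfrac12\big(9\cdot4^T+(-1)^f2^T\big).$$
If a flip occurs when the two ports differ, then each object only has to remember the parity of its own history. If a flip occurs when both ports are $1$, then the sign depends on the inner product of the two histories. Neither link is in $TFO^2$.

The following definition expresses that finite summaries of the individual objects make the past and the future of a pair independent.

**Definition 3.** Let $\eta$ and $\eta'$ be morphisms from $\Sigma^*$ and $\Gamma^*$ to finite monoids. Words $(u,v)$ and $(\tilde u,\tilde v)$ are *alike* if they have equal length, $\eta(u)=\eta(\tilde u)$ and $\eta'(v)=\eta'(\tilde v)$. A link is *separable* if, for some $\eta$ and $\eta'$,
$$K(xy)\,K(\tilde x\tilde y)=K(x\tilde y)\,K(\tilde xy)\tag{1}$$
holds whenever $x,\tilde x$ are alike and $y,\tilde y$ are alike.

The first link of Example 1 is separable, with $\eta$ and $\eta'$ recording parity. The second is not. Any $\eta$ identifies two distinct words $u,\tilde u$ of equal length that contain a single $1$ each. Then $x=y=(u,u)$ and $\tilde x=\tilde y=(\tilde u,u)$ violate (1).

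**Example 2.** In the running example of [7], $M$ is Boolean. For almost all positive potentials, there are letters $\delta,\delta'$ whose matrices are invertible, have different left Perron directions, and have different right Perron directions.

Given $\eta$ and $\eta'$, the words $x=\delta^{tm}\delta'^{\,m}$ and $\tilde x=\delta^{m}\delta'^{\,tm}$ are alike for a suitable $m$ and all $t\geq1$. For large $t$, Perron's theorem shows that $\alpha A(x)$ and $\alpha A(\tilde x)$ are linearly independent, and so are $A(x)\beta$ and $A(\tilde x)\beta$. Thus, (1) fails for $y=x$ and $\tilde y=\tilde x$.

Our main result is that separability is the exact boundary.

**Theorem 2.** *For soft links, the following hold.*

1. *A separable link has a rewriting, and inference is polynomial in $n_X+n_Y+T$ in every context.*
2. *A link that is not separable has no rewriting, and there is a context in which filtering is #P-hard under polynomial-time Turing reductions.*
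3. *Separability is decidable.*

## 4 Completeness

### 4.1 Rewriting Separable Links

**Theorem 3.** *A separable link has a rewriting whose potentials are computable in time polynomial in $T$. Inference is polynomial in every context.*

*Proof.* Give each $X$-object two new PRVs, holding $\eta(u_1\cdots u_t)$ and $\eta(u_{t+1}\cdots u_T)$. Parfactors with potentials $0$ and $1$ enforce the evident recurrences and the boundary values at $0$ and $T$. Each history has exactly one consistent extension. Treat $Y$-objects in the same way.

By dynamic programming, choose a representative $\bar x$ in each class of alike words of length at most $T$. For $w\in\Delta^T$, let $x_t=w_1\cdots w_t$ and $y_t=w_{t+1}\cdots w_T$. The words $w_t\bar y_t$ and $\bar y_{t-1}$ are alike, so (1) gives
$$\frac{K(x_t\bar y_t)}{K(x_{t-1}\bar y_{t-1})}=\frac{K(\bar x_{t-1}w_t\bar y_t)}{K(\bar x_{t-1}\bar y_{t-1})}=:\psi_t .$$
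Telescoping yields $K(w)=K(\bar y_0)\prod_{t=1}^T\psi_t$. Each $\psi_t$ depends only on $t$, $T$ and the unary PRVs of the two objects in slices $t-1$ and $t$. The factor $K(\bar y_0)$ belongs to slice $0$. These parfactors form a rewriting, and Lemma 1 applies.

For a query on $M$, divide out these positive factors for the queried pair, and restore its original chain as propositional variables. ∎

### 4.2 Ladders

A violation of (1) may use histories that a context cannot assign to many objects at once, since it has only finite memory per object. We therefore look for violations in which each object changes its behaviour once in the past and once in the future.

**Definition 4.** A *ladder* consists of words $p,q\in\Delta^*$ and six words $a,b,c\in\Sigma^+$ and $a',b',c'\in\Gamma^+$ of a common length, where $a,c,a',c'$ are $\omega$-th powers. For odd $N\ge5$, its *words of height $N$* are
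$$p\,\big(a^{i-1}bc^{N-i},\ a'^{\,k-1}b'c'^{\,N-k}\big)\,q,\qquad i,k\in\{2,4,\dots,N-1\}.$$
A link is *entangled* if (1) fails for words $x,\tilde x$ of one ladder and height and words $y,\tilde y$ of a second ladder and height.

The four matrices $A(a,a')$, $A(a,c')$, $A(c,a')$, $A(c,c')$ form a tame set. For $i<k$, the matrix of a ladder word is
$$A(p)\,A(a,a')^{i-1}A(b,a')\,A(c,a')^{k-i-1}A(c,b')\,A(c,c')^{N-k}A(q),\tag{2}$$
and there are analogous formulas for $i=k$ and $i>k$. Thus, the value of $K$ on a word of the first ladder followed by a word of the second is an exponential polynomial
$$P_{\sigma\tau}(i,k;j,l),\qquad\sigma,\tau\in\{<,=,>\},$$
which also depends on the heights $N$ and $N'$. Here $\sigma$ compares $i$ with $k$, and $\tau$ compares the corresponding indices $j$ and $l$ of the second ladder. The formula is valid whenever all exponents are positive.

**Theorem 4.** *A link is separable if and only if it is not entangled.*

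The main work is the following one-sided statement. It uses no sign condition other than $K>0$.

**Lemma 5.** *Let $\mathcal Y$ be a set of pairs of words over $\Delta$, closed under prepending a common letter. Write $w\equiv\tilde w$ if $|w|=|\tilde w|$ and*
$$\frac{K(xwy)}{K(xw\tilde y)}=\frac{K(x\tilde wy)}{K(x\tilde w\tilde y)}\qquad\text{for all }x\in\Delta^*,\ (y,\tilde y)\in\mathcal Y .$$
*Suppose that in every ladder, all words of the same height are equivalent. Then there are $\eta,\eta'$ for which alike words are equivalent.*

*Proof.* The relation $\equiv$ is a congruence. On words of equal length, it is defined by bilinear equations in $A(w)$ and $A(\tilde w)$, and finitely many of them suffice.

*Step 1: Sliding.* Let $a,c\in\Sigma^+$ and $a',c'\in\Gamma^+$ have a common length, and let $(b,b')\in\Delta^*$. We claim that there is an $M\geq1$ such that, for each $N$,
$$\text{all words }\big(a^{Mi}bc^{M(N-i)},\ a'^{\,Mk}b'c'^{\,M(N-k)}\big)\text{ with }0<i,k<N\text{ are equivalent.}\tag{3}$$
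Take a multiple $m$ of $\omega$ with $m|a|\ge|b|$, and split $c^m=c_1c_2$ with $|c_2|=|b|$. Then $c_2c_1$ is the $m$-th power of a rotation of $c$. For $M=2m$,
$$a^{Mi}bc^{M(N-i)}=a^m\,(a^m)^{2i-1}(bc_1)(c_2c_1)^{2N-1-2i}\,c_2 .$$
The same holds on the second track. For $N\ge3$, the words in (3) thus belong to one ladder and have height $2N-1$. Smaller $N$ are trivial.

*Step 2: Commutation.* Fix $z\in\Delta^+$. Let $\mathcal R$ be the monoid of words $g$ such that $zg$ ends in $z$ and $A(zg)$ has the same rank as $A(z)$. Each $g\in\mathcal R$ acts on the row space of $A(z)$ as an invertible map $\bar g$. The Zariski closure of these maps in the complex general linear group is a closed submonoid, and hence a group $\mathcal G$. Its identity component $\mathcal G^0$ has finite index (see [8] for the facts on algebraic groups). We claim that
$$zgh\equiv zhg\qquad\text{for all }g,h\in\mathcal R\text{ with }\bar g\in\mathcal G^0 .\tag{4}$$

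For fixed $h$, the equations expressing $zgh\equiv zhg$ are polynomial in $\bar g$. They define a closed set $\mathcal Z\subseteq\mathcal G$. For any $g\in\mathcal R$, (3) gives
$$zg^{\omega i}hg^{\omega j}\equiv zg^{\omega j}hg^{\omega i}$$
whenever $i$ and $j$ are positive multiples of some $M$. By (E1), the equations also hold at $(i,j)=(1,0)$. So $\bar g^{\omega}\in\mathcal Z$ for all $g\in\mathcal R$, and by density $\mathcal Z$ contains all $\omega$-th powers in $\mathcal G$. These include the image of the exponential map, which is dense in $\mathcal G^0$. This proves (4).

*Step 3: Normal forms.* Let $\mathcal N$ consist of the lexicographically least word of each class. It is closed under taking factors. Let $\mathcal S$ be the subshift of bi-infinite words all of whose factors lie in $\mathcal N$. We show that $\mathcal S$ is finite, by an exchange argument in the manner of Shirshov's height theorem.

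Suppose that $\mathcal S$ is infinite. An infinite subshift has more than $t$ factors of each length $t$ [10]. By compactness, a chain of infinite subshifts therefore has an infinite intersection. Zorn's lemma gives a subshift $\mathcal S'\subseteq\mathcal S$ that is minimal among the infinite ones. Being infinite, it contains a non-periodic word $\xi$. The factors that occur infinitely often in the right half of $\xi$ define a subshift of $\mathcal S'$, and so do those of the left half.

If both subshifts are finite, both halves are eventually periodic [10]. Write $\xi=\cdots ee\,m\,ff\cdots$ with $|e|=|f|$. By (3), $e^{2M}mf^M\equiv e^Mmf^{2M}$. Both words lie in $\mathcal N$, so they are equal. Then $mff\cdots=ee\cdots$, and $\xi$ is periodic, a contradiction.

So one of the two subshifts is $\mathcal S'$, and every factor of $\xi$ occurs infinitely often in the corresponding half. Choose a non-empty factor $z$ for which $A(z)$ has least rank, and let $k$ be the index of $\mathcal G^0$ in Step 2. Infinitely many different right-infinite tails follow occurrences of $z$, since otherwise that half would be eventually periodic. Hence, $\xi$ has factors $zy_0,\dots,zy_k$ with $y_0>\dots>y_k$ of equal length.

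By recurrence, $\xi$ has a factor $zg_0\cdots g_k$ in which each $g_i$ begins with $y_i$ and ends with $z$. Minimality of the rank gives $g_i\in\mathcal R$. Two of the $k+1$ products $\bar g_0\cdots\bar g_{i-1}$, $0\le i\le k$, lie in the same coset of $\mathcal G^0$. So $g=g_i\cdots g_{j-1}$ has $\bar g\in\mathcal G^0$ for some $i<j\le k$. By (4), the factor $zgg_j$ is equivalent to the smaller word $zg_jg$. This contradicts $zgg_j\in\mathcal N$.

*Step 4: An automaton for pairs.* Since $\mathcal S$ is finite, its words have a common period $\ell$. By compactness, every word of $\mathcal N$ has period $\ell$ after deleting a bounded prefix and suffix. So $\mathcal N$ is covered by finitely many sets $F_i$ of the form $xe^*y$ with $|e|=\ell$. Let $F_i[t]$ be the word of length $t$ in $F_i$, if there is one.

By the Skolem–Mahler–Lech theorem, the zero set of a rational linear recurrence sequence is ultimately periodic [4]. Thus, for all $i,j$ and $\delta\in\Delta$, the set of $t$ with $F_i[t]\,\delta\equiv F_j[t+1]$ is ultimately periodic. A finite automaton can therefore maintain the least $i$ with $w\equiv F_i[\,|w|\,]$, together with $|w|$ up to a threshold and a period.

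Let $\mu$ be the morphism to its transition monoid, which has $R$ elements, say. For words of equal length, $\mu(w)$ and $\mu(\tilde w)$ determine whether $w\equiv\tilde w$. In particular, equal values imply equivalence.

*Step 5: Automata for single objects.* Write $u\equiv_X\tilde u$ if $|u|=|\tilde u|$ and $(u,v)\equiv(\tilde u,v)$ for all $v$. This is a congruence on $\Sigma^*$. It is a regular relation, because regular relations are closed under first-order definitions (see [1]). Put $r=R!$. We claim that for all $b\in\Sigma^*$ and all $a,c\in\Sigma^+$ of equal length,
$$a^{R+r^2}bc^R\ \equiv_X\ a^Rbc^{R+r^2}.\tag{5}$$

Pair both sides with any $v$, and apply the pigeonhole principle to the first $R$ and the last $R$ blocks of length $|a|$. We obtain factorisations $xm_1y$ and $xm_2y$ of the two words, and words $e=(a^r,a')$ and $f=(c^r,c')$ with $\mu(xe)=\mu(x)$ and $\mu(fy)=\mu(y)$. Here
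$$m_1=(a^{r^2}\hat b,\hat v),\qquad m_2=(\hat bc^{r^2},\hat v)$$
for some $\hat b$ and $\hat v$. By Step 4, it suffices to show $e^{2n}m_1f^n\equiv e^{2n}m_2f^n$ for one $n$.

For arbitrarily large $n$, (3) lets us slide the first track of both words left by $n|e|$ letters. Afterwards, $\hat b$ lies within the stretch $a'^{\,2n}$ of the second track. The two results have the forms
$$e^{n+r}\,m\,\hat e^{\,n'}s\qquad\text{and}\qquad e^{n}\,m\,\hat e^{\,n'+r}s .$$
Here $m$ covers $\hat b$, padded to a multiple of $|e|$, the word $\hat e$ pairs a rotation of $c^r$ with $a'$, and $n'=n-O(1)$. For large $n$, the two words have the same image under $\mu$. This proves (5).

The least words of the $\equiv_X$-classes form a regular language closed under factors. In a trim deterministic automaton for it, let a path $b$ lead from a simple cycle to a cycle. Let $a$ and $c$ be powers of their labels with $|a|=|c|$. Both sides of (5) lie in the language, so they are equal, and $bcc\cdots=aa\cdots$. By determinism, this path never leaves the first cycle. Thus, no cycle is reachable from a different one, and the language has boundedly many words of each length.

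Number the classes of each length by the order of their least words. Each of the finitely many numbers defines a regular language, again by first-order closure. Let $\eta$ recognise these languages, and construct $\eta'$ in the same way. Alike words then satisfy $(u,v)\equiv(\tilde u,v)\equiv(\tilde u,\tilde v)$. ∎

*Proof of Theorem 4.* Let the link be separable, and take two ladders. For a suitable $M$, the words in Definition 4 are alike for fixed $N$ if $i,k,N$ are multiples of $M$ and $0<i,k<N$. For fixed comparison types, the difference of the two sides of (1) is an exponential polynomial in the indices and heights. It vanishes on arbitrarily large boxes of multiples of $M$, so it is zero by (E1). Hence, the link is not entangled.

Conversely, let the link be not entangled. Let $\mathcal Y$ consist of all pairs of words with a common ladder and height. The hypothesis of Lemma 5 holds, since a prefix can be absorbed into a ladder. We obtain $\eta_1,\eta_1'$ such that (1) holds for alike $x,\tilde x$ and all $(y,\tilde y)\in\mathcal Y$.

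Now reverse all words, which transposes the matrices and maps ladders to ladders. Apply Lemma 5 again, with $\mathcal Y$ consisting of the reversed pairs that are alike under $\eta_1,\eta_1'$. Its hypothesis is what we have just shown. Reversing back, we obtain $\eta_2,\eta_2'$ such that (1) holds when $x,\tilde x$ are alike under the first pair of morphisms and $y,\tilde y$ under the second. The products $\eta_1\times\eta_2$ and $\eta_1'\times\eta_2'$ witness separability. ∎

**Corollary 6.** *Separability is decidable.*

*Proof.* For given $\eta,\eta'$, a weighted automaton computes the difference of the two sides of (1) on the regular set of alike arguments. It reads $x,\tilde x$ in parallel, then a separator, and then $y,\tilde y$ in parallel. Whether a weighted automaton over $\mathbb Q$ is identically zero is decidable [14]. Enumerate pairs of morphisms and, in parallel, pairs of ladders with heights. By Theorem 4, exactly one search succeeds. ∎

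## 5 Complexity

Fix two ladders and heights $N,N'$ that witness entanglement, and a number field $F$ containing their eigenvalues. Let $\mathbf P$ be the matrix with entries $P_{\sigma\tau}(i,k;j,l)$, rows $(\sigma,i,k)$ and columns $(\tau,j,l)$. The indices now range over all integers. The only restriction is that the type $=$ forces its two indices to coincide.

The matrix $\mathbf P$ has rank at least two. Each of the nine functions $P_{\sigma\tau}$ is non-zero, since $K>0$ and $N,N'\ge5$. We first build a context that evaluates sums of products of entries of $\mathbf P$. We then express permanents by such sums.

### 5.1 A Context That Evaluates Programs

A *rung* has an integer *position*, given in unary, and lists of $X$-*slots* and $Y$-*slots*. Each $X$-slot is red or blue, and it is blue unless stated otherwise. An *expression* is built from rungs and constants in $F$ by sums and ordered products, nested to depth at most five. Its *terms*, obtained by expanding, are sequences of rungs with a coefficient. A *program* consists of a past expression and a future expression, all of whose terms have $n_X$ slots for $X$ and $n_Y$ slots for $Y$.

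An *execution* picks a term of each expression and a bijection from past slots to future slots that preserves domain and colour. Each matched pair of slots is an object. An $X$-object and a $Y$-object *contribute* $P_{\sigma\tau}(i,k;j,l)$. Here $i$ and $k$ are the positions of their past rungs, and $\sigma$ says whether the rung of the $X$-object precedes, equals or follows that of the $Y$-object. Their future rungs determine $j,l,\tau$ in the same way. Positions need not agree with the order of the rungs.

The *value* of the program is the sum, over all executions, of the two coefficients times all contributions.

**Lemma 7.** *There is a context such that the value of any program can be computed in polynomial time from filtering queries.*

*Proof.* *Constants.* Let $F=\mathbb Q(\theta)$. Write all constants as polynomials with non-negative integer coefficients in $\theta$, $-1$, and the reciprocal of a common denominator. Replace these three numbers by indeterminates. The value becomes a polynomial of polynomial degree in three variables. By interpolation, it suffices to treat non-negative integer constants.

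*Positions.* Let an expression contain $m$ rungs. For a parameter $g$, add $rg$ to the position of the $r$-th rung in its text, and add $(m+1)g$ to the height. Do so for both expressions, and let $\mathrm{val}(g)$ be the resulting value.

By (2), $\mathrm{val}(g)$ is a combination of functions $g^e\lambda^g$. Here $e$ is polynomially bounded, and $\lambda$ is a product of the fixed non-zero eigenvalues with polynomially bounded exponents. So $\mathrm{val}$ satisfies a known linear recurrence of polynomial order with non-zero constant term. We can run it backwards to obtain $\mathrm{val}(0)$.

It therefore suffices to treat $g$ above a polynomial threshold of our choice. Then positions agree with the order of the rungs, consecutive rungs are separated by long pauses, and all contributions are actual values of $K$.

*The context.* It has an observed propositional PRV, a hidden propositional controller, and a status for each object. The statuses are *waiting*, *chosen*, *pooled*, *chosen again* and *finished*, together with a colour. Time runs through the first ladder and then the second. Each evidence symbol specifies which port value each status has to show.

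During $p$ and $q$, all objects show the letters of these words. In the blocks of the first ladder, waiting $X$-objects show $a$ and pooled ones show $c$. Chosen ones show $a$ until the block of the next rung, show $b$ during that block, and then become pooled. The $Y$-objects and the second ladder are treated analogously.

In the pause before a rung, the evidence spells out the text of the expression up to and including that rung. The final pause carries the remaining text. The controller selects one summand of each sum that it enters and skips the others. This needs finite memory because the depth is bounded. It multiplies by a selected integer by reading its binary digits $b$ with the matrices $\left(\begin{smallmatrix}1&b\\0&2\end{smallmatrix}\right)$, starting in the first state and ending in the second.

When the controller reads a selected past slot, a waiting object of the right domain may become chosen and takes the colour of the slot. At a selected future slot, a pooled object of the right domain and colour may be chosen again. A parfactor on two distinct objects forbids that both are chosen in the same step. The last evidence symbol requires all objects to be finished. Since there are exactly as many slots as objects, every selected slot is used.

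Each execution thus occurs once for each of the $n_X!\,n_Y!$ ways to name its objects. The evidence has weight $n_X!\,n_Y!\,\mathrm{val}(g)$.

*Normalisation.* Add a hidden persistent switch. If it is on, the context behaves as above. If it is off, the controller and the statuses are frozen and all ports show a fixed letter $\delta$. This branch has the known positive weight $K(\delta^T)^{n_Xn_Y}$. The posterior odds of the switch at time $T$ therefore determine $\mathrm{val}(g)$. ∎

### 5.2 Programs for the Permanent

Computing the permanent of $B\in\{0,1\}^{n\times n}$ is #P-hard [17]. We give three reductions and then show that one of them always applies. The first rests on a fact of Newman and Slater [11], for which we include the Wronskian proof.

**Lemma 8.** *If $H_1,\dots,H_n$ are non-zero, pairwise non-proportional Laurent polynomials and $h=n^2$, then $H_1^h,\dots,H_n^h$ are linearly independent.*

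*Proof.* Multiplying by a monomial and applying a Kronecker substitution, we may assume that the $H_s$ are univariate polynomials. Take a minimal dependence, which has $m\ge3$ terms, and divide by their greatest common divisor. Let $S$ be the sum of the degrees of these $m$ polynomials, and let $e\ge1$ be the largest degree.

The Wronskians of any $m-1$ of the terms are non-zero and agree up to sign. Call this polynomial $W$. At each complex point, omit a term that does not vanish there. Counting zeros then gives $\deg W\ge(h-m+2)S$. Omitting a term of largest degree gives $\deg W\le h(S-e)$. Hence $he\le(m-2)S\le m(m-2)e$, which contradicts $h=n^2$. ∎

For the next two lemmas, fix $\sigma\in\{<,>\}$ and an integer $k$, and abbreviate $P_\tau(i;j,l)=P_{\sigma\tau}(i,k;j,l)$. In the past, all $Y$-slots lie in one rung at position $k$. This rung comes last if $\sigma$ is $<$, and first otherwise. We write $[i]$ for a rung at position $i$ with a single $X$-slot.

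**Lemma 9.** *The permanent reduces to evaluating programs in each of the following cases.*

- *(a) For some $\tau\in\{<,>\}$ and some $l$, the matrix $(P_\tau(i;j,l))_{i,j}$ has rank at least two.*
- *(b) The three functions $P_\tau$ are non-zero, all $P_\tau(\cdot\,;j,l)$ together span at least two dimensions, and $P_\tau(i;j,l)=f_\tau(i)\varphi_\tau(j,l)$ for both $\tau\in\{<,>\}$.*

*Proof.* We construct a future expression with a single term and $n$ slots for $X$. Let $H_s(i)$ be the product of the contributions of an $X$-object with past position $i$ and future slot $s$. It does not depend on how the $Y$-slots are matched. Our aim is to make $H_1,\dots,H_n$ non-zero and pairwise non-proportional.

In case (a), take rungs $[j_1],\dots,[j_n]$ at generic positions, all in relation $\tau$ to one $Y$-slot at position $l$. Then $H_s=P_\tau(\cdot\,;j_s,l)$ has the desired property.

In case (b), let rung $s$ have position $j_s$, one $X$-slot, and $c_s$ slots for $Y$. For generic positions, $H_s$ is a non-zero multiple of
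$$f_>^{\,c_1+\dots+c_{s-1}}\cdot P_=(\cdot\,;j_s,j_s)^{c_s}\cdot f_<^{\,c_{s+1}+\dots+c_n}.$$
If $f_<$ and $f_>$ are not proportional, take $c_s=1$ and a $j$ with $P_=(\cdot\,;j,j)\neq0$. Otherwise, take $c_s=s$ and a $j$ for which $P_=(\cdot\,;j,j)$ is independent of $f_<$. If all $j_s$ equal $j$, the ratio of any two displayed products is a non-zero power of a non-constant function, up to a scalar. So the products are pairwise non-proportional for generic $j_s$ as well.

Now replace each $Y$-slot by $h=n^2$ copies, which turns $H_s$ into $H_s^h$. By Lemma 8 and (E2), we can solve $\sum_iC_{ri}H_s(i)^h=B_{rs}$ with $i$ in a polynomial range. With $\prod_{r=1}^n\sum_iC_{ri}[i]$ as the $X$-part of the past, the value is $n_Y!\operatorname{per}(B)$. ∎

In the second reduction, the past of an $X$-object interacts with the future of a $Y$-object.

**Lemma 10.** *If $(P_\tau(i;j,l))_{i,l}$ has rank at least two for some $\tau\in\{<,>\}$ and some $j$, then the permanent reduces to evaluating programs.*

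*Proof.* Write this function as a Laurent polynomial $P(z,w)$ in the coordinates $z$ of $i$ and $w$ of $l$. It is not a product of a function of $z$ and a function of $w$. So it has an irreducible factor $Q$ that involves a coordinate of $z$ and a coordinate of $w$. Let $\partial$ and $\partial'$ be the derivatives in these two coordinates. As $Q$ divides neither $\partial Q$ nor $\partial'Q$, the rational function
$$D=\partial\partial'\log P$$
has a double pole along $Q=0$.

We choose points $z^1,\dots,z^n$ and $w^1,\dots,w^n$ such that all $P(z^i,w^s)$ are non-zero and $\mathbf D=(D(z^i,w^s))$ is invertible. We add one pair of points at a time. The Schur complement for a new pair $(z,w)$ is $D(z,w)$ minus a sum of products $f(z)g(w)$. It retains the pole, so it is non-zero. Its degree is $O(n)$, and a search in a polynomial grid of positive integers finds the next pair.

Use $n^2$ $X$-objects $(r,i)$ and $n$ $Y$-objects $s$. In the future, all $X$-slots lie in one rung at position $j$, in relation $\tau$ to all $Y$-slots. The product of all contributions is
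$$\Phi=\prod_{r,i,s}P(z_{ri},w_s),$$
where $z_{ri}$ describes the past position of $(r,i)$ and $w_s$ the future position of $s$. By (E2), a weighted sum over the position of one object applies any desired linear functional to its variables in $\Phi$.

Expand $\Phi$ at $z_{ri}=z^i$ and $w_s=w^s$, with increments $\varepsilon_{ri}$ and $\varepsilon'_s$ in the two chosen coordinates. Modulo the squares of the increments,
$$\Phi=\Phi_0\prod_{r,i}(1+\kappa_i\varepsilon_{ri})\prod_s(1+\kappa'_s\varepsilon'_s)\prod_{r,i,s}(1+\mathbf D_{is}\varepsilon_{ri}\varepsilon'_s),$$
with computable constants $\Phi_0\neq0$, $\kappa_i$ and $\kappa'_s$. Given $i_1,\dots,i_n$, apply $\partial-\kappa_{i_r}$ to each object $(r,i_r)$ and $\partial'-\kappa'_s$ to each object $s$. Then evaluate all objects at their base points. The result is $\Phi_0\operatorname{per}\big((\mathbf D_{i_rs})_{r,s}\big)$.

Let the $r$-th factor of the past expression sum over $i_r$ with weight $(B\mathbf D^{-1})_{ri_r}$. By multilinearity, the value is $n_X!\,n_Y!\,\Phi_0\operatorname{per}(B)$. ∎

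In the third reduction, the interaction comes from the order of the rungs.

**Lemma 11.** *Suppose that, for each of the types $<$ and $>$, the rows of $\mathbf P$ of that type have rank one, and so do the columns. Then the permanent reduces to evaluating programs.*

*Proof.* Choose one non-zero row and one non-zero column of each of these two types. We can then write
$$P_{\sigma\tau}(i,k;j,l)=\varphi_\sigma(i,k)\,\varphi'_\tau(j,l)\,G_{\sigma\tau}(k,l),$$
where $\varphi_==\varphi'_==1$ and all factors are non-zero exponential polynomials. The function $G_{\sigma\tau}$ depends on $k$ only if $\sigma$ is $=$, and on $l$ only if $\tau$ is $=$. In particular, $G_{<<},G_{<>},G_{><},G_{>>}$ are non-zero rationals. Since $\mathbf P$ has rank at least two, there are $\sigma,\tau\in\{=,>\}$ for which
$$W(k,l)=G_{\sigma\tau}(k,l)-\frac{G_{\sigma<}(k)\,G_{<\tau}(l)}{G_{<<}}$$
is not the zero function.

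Let $h\ge n$ be even. Both expressions are products of $n$ stages, and each stage has one $Y$-slot and $h$ slots for $X$. The $Y$-slots have positions $k_r$ in the past and $l_s$ in the future. All positions are generic, so that every $W(k_r,l_s)$ and every occurring factor $\varphi$ or $\varphi'$ is non-zero.

- Future stage $s$ has $s$ red and $h-s$ blue $X$-slots, all in relation $\tau$ to its $Y$-slot.
- Past stage $r$ picks $c\in\{1,\dots,n\}$ with weight $B_{rc}/W(k_r,l_c)^h$ and colours $c$ of its $X$-slots red. Each $X$-slot is independently placed in relation $\sigma$ to the stage's $Y$-slot, with weight $1$, or before it, with weight $-G_{\sigma<}(k_r)/G_{<<}$.

Grouping by the numbers of red and blue slots in the two places makes each past stage a sum of polynomial size. The factors $\varphi$ and $\varphi'$ collected by an $X$-slot depend only on its rung. We divide them out in the coefficients.

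Fix a bijection of the slots, and let it send the $Y$-slot of past stage $r$ to future stage $\pi(r)$. Consider an $X$-object that goes from stage $r$ to stage $s$, and sum over its two placements. Its contributions with the other $n-1$ $Y$-objects are the same in both placements. With the $Y$-object of stage $r$, it obtains the factor
$$G_{\sigma t}-G_{\sigma<}\,G_{<t}/G_{<<},$$
where $t$ is the comparison of their future rungs. If $s<\pi(r)$, then $t$ is $<$ and the factor is zero.

Thus, only bijections with $s\ge\pi(r)$ for all $X$-objects survive. Both sides of this inequality have the same sum over all $X$-objects, so $s=\pi(r)$ throughout. The colours now force $c=\pi(r)$ in stage $r$, and the factors $W(k_r,l_{\pi(r)})^h$ cancel.

Two stages $r<r'$ together contribute $(G_{<>}G_{><})^h$ if $\pi$ inverts them, and $(G_{<<}G_{>>})^h$ otherwise. Each $\pi$ arises from $\prod_s s!\,(h-s)!$ bijections. Up to a known non-zero constant, the value is therefore
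$$\sum_\pi\rho^{\,h\cdot\operatorname{inv}(\pi)}\prod_rB_{r\pi(r)},\qquad\rho=\frac{G_{<>}G_{><}}{G_{<<}G_{>>}} .$$
If $\rho=\pm1$, this is $\operatorname{per}(B)$. Otherwise, it is a polynomial of degree at most $\binom n2$ in $\rho^h$, and different $h$ give different arguments. We interpolate and evaluate at $1$. ∎

**Theorem 12.** *Every entangled link has a context in which filtering is #P-hard.*

*Proof.* We use one observation twice. If the values of a vector of exponential polynomials $V(i,k)$ span at least two dimensions, this remains true after fixing a suitable one of the two variables generically. Otherwise, $V(i,k)$, $V(\tilde\imath,k)$ and $V(\tilde\imath,\tilde k)$ would be proportional over the field of fractions.

If Lemma 11 does not apply, the rows or the columns of some type $\sigma\in\{<,>\}$ have rank at least two. For programs with only blue slots, the definition of the value is symmetric in past and future, and in $X$ and $Y$. By the observation, we may thus assume that the rows $(\sigma,i,k)$, $i\in\mathbb Z$, have rank at least two for a generic $k$. The three functions $P_\tau$ are then non-zero.

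If the functions $P_\tau(\cdot\,;j,l)$ span at least two dimensions for one $\tau\in\{<,>\}$, the observation gives the hypothesis of Lemma 9(a) or of Lemma 10. Otherwise, Lemma 9(b) applies. In all cases, Lemma 7 completes the reduction. ∎

The same reductions exclude rewritings without any complexity assumption.

**Corollary 13.** *An entangled link has no rewriting.*

*Proof.* Each reduction writes $\operatorname{per}(B)$ as a linear combination of polynomially many weights of evidence sequences, with the switch on. Use one denominator and one encoding length for the constants of all $B\in\{0,1\}^{n\times n}$. Then the coefficients of this combination, the domain sizes and the horizons do not depend on $B$.

Row $r$ of $B$ affects only the $r$-th factor of one expression. For even $n$, each evidence sequence thus splits at a fixed time into a part that depends on the upper half of $B$ and a part that depends on the lower half. Given a rewriting, Lemma 1 would bound the rank of $\operatorname{per}(B)$, as a matrix indexed by the two halves, by a polynomial in $n$.

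However, let the upper half match its rows to a set $S$ of $n/2$ columns, and let the lower half match its rows to the complement of a set $S'$. The permanent is $1$ if $S=S'$ and $0$ otherwise. So the rank is at least $\binom n{n/2}$, a contradiction. ∎

Theorem 2 now follows from Theorems 3, 4 and 12 and Corollaries 6 and 13.

### 5.3 Comparison with Automata Properties

A regular relation is monadically decomposable if it is a finite union of products of regular languages. This property is decidable [5], and Barceló et al. settle its complexity by pumping a witness of failure [1]. Step 5 of Lemma 5 adapts the equivalence on one track that is used in these works. Bell and Smertnig decide whether a weighted automaton has a deterministic or an unambiguous equivalent [3], which is now possible in polynomial space [6]. Our use of closures of matrix semigroups follows their approach.

These procedures do not decide separability. The function $K=2^{\langle u,v\rangle}$ has a one-state automaton and is separable, although its level sets are not monadically decomposable. The function $K=2^{\langle u,v\rangle\bmod2}$ has a deterministic automaton and is not separable, by the argument after Definition 3.

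Conversely, let $K(w)$ be one plus the number of leading letters $(0,0)$ of $w$. This is a link with two states. It is separable, with $\eta$ and $\eta'$ recording whether a $1$ occurs. Its values involve all primes, so no unambiguous automaton computes it.

## 6 Conclusion

We have classified all soft links between two domains by their potentials. Unless $FP=\#P$, a link is tractable in every context exactly if it can be rewritten into a clocked unary model, and this condition is decidable. For such links, $TFO^2$ is therefore too narrow as a condition on the parfactor graph, but up to rewriting it captures all that any exact algorithm can guarantee.

The theorem classifies links rather than complete models, since an entangled link may still be easy in a particular context. It does not cover relations within a single domain or links for which $K$ has zeros. These two cases, and the complexity of deciding separability, remain open.

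## References

[1] P. Barceló, C.-D. Hong, X.-B. Le, A. W. Lin, and R. Niskanen. Monadic Decomposability of Regular Relations. In *ICALP*, 2019. arXiv:1903.00728.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric Weighted First-Order Model Counting. In *PODS*, 2015.

[3] J. P. Bell and D. Smertnig. Computing the Linear Hull: Deciding Deterministic? and Unambiguous? for Weighted Automata over Fields. In *LICS*, 2023. arXiv:2209.02260.

[4] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[5] O. Carton, C. Choffrut, and S. Grigorieff. Decision Problems among the Main Subfamilies of Rational Relations. *RAIRO Theoretical Informatics and Applications*, 40, 2006.

[6] Deciding Determinizability and Unambiguizability of $\mathbb Q$-Weighted Automata in Polynomial Space. Preprint, arXiv:2612.22120, 2026.

[7] M. Gehrke. On the Completeness and Complexity of Lifted Temporal Inference. arXiv:2110.09197, first version 2021.

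[8] J. E. Humphreys. *Linear Algebraic Groups*. Springer, 1975.

[9] B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes, and L. P. Kaelbling. Lifted Probabilistic Inference with Counting Formulas. In *AAAI*, 2008.

[10] M. Morse and G. A. Hedlund. Symbolic Dynamics. *American Journal of Mathematics*, 60, 1938.

[11] D. J. Newman and M. Slater. Waring's Problem for the Ring of Polynomials. *Journal of Number Theory*, 11, 1979.

[12] F. Obermeyer, E. Bingham, M. Jankowiak, J. Chiu, N. Pradhan, A. Rush, and N. Goodman. Tensor Variable Elimination for Plated Factor Graphs. In *ICML*, 2019.

[13] D. Poole. First-Order Probabilistic Inference. In *IJCAI*, 2003.

[14] M. P. Schützenberger. On the Definition of a Family of Automata. *Information and Control*, 4, 1961.

[15] N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis, and H. Blockeel. Completeness Results for Lifted Variable Elimination. In *AISTATS*, 2013.

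[16] J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, and O. Kuželka. Weighted First-Order Model Counting over Ordered Domains. arXiv:2608.10877, 2026.

[17] L. G. Valiant. The Complexity of Computing the Permanent. *Theoretical Computer Science*, 8, 1979.

[18] G. Van den Broeck. On the Completeness of First-Order Knowledge Compilation for Lifted Probabilistic Inference. In *NIPS*, 2011.

[19] G. Van den Broeck and A. Darwiche. On the Complexity and Approximation of Binary Evidence in Lifted Inference. In *NIPS*, 2013.
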